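\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathbb F}

\title[The limit of centered estimates]{A note on the limit of centered estimates for vector trifferent codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a vector trifferent code $C\subset(S^2)^n$, any three words form an
orthonormal basis of $\mathbb R^3$ in some coordinate. Della Fiore proved that
$|C|\le(1+o(1))(3/2)^n$, using a packing inequality centered at one codeword
and a positive kernel. We show that this is the exact asymptotic value of the
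three-point semidefinite relaxation, which allows all positive kernels around
one center. So this relaxation cannot improve even the leading constant. With
$k$ centers, where $1\le k\le 2n/5$, the value of the relaxation is still at
least
\[
        (1-o(1))\,2^{-\lfloor k/2\rfloor}\left(\frac32\right)^n ,
\]
and so lowering the base $3/2$ in this way takes linearly many centers. These
are lower bounds for the relaxations, not for the size of codes. They come from
explicit feasible solutions on ternary words, and hence apply to classical
trifference as well.
\end{abstract}

\maketitle

\section{Introduction}

A code $C\subset\{0,1,2\}^n$ is trifferent when each triple of its words shows
all three symbols in at least one coordinate. Such codes arise in zero-error
list decoding, where Elias obtained the bound $|C|\le 2(3/2)^n$ \cite{Elias}.
Bhandari and Khetan gained a factor of order $n^{-2/5}$ \cite{BK1}, and later
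$n^{-1/2}$ \cite{BK3}. Very recently Girardi, Della Fiore, Lami and Dalai
proved that the base $3/2$ can be lowered \cite{GDLD}. The largest known codes,
due to Sun and Ge, have $(1.1698\ldots)^{n-o(n)}$ words \cite{SunGe}.

The vector version of the problem was proposed in \cite{BK2}. Call three words
$x,y,z\in(S^2)^n$ \emph{separated} if $x_i,y_i,z_i$ are mutually orthogonal for
some $i$, and call $C\subset(S^2)^n$ \emph{vector trifferent} if any three
distinct words of $C$ are separated. The classical codes are the vector
trifferent subsets of
\[
        X_n:=\{e_1,e_2,e_3\}^n ,
\]
where $e_1,e_2,e_3$ is the standard basis. Bhandari and Khetan showed that
$|C|\le(\sqrt2+o(1))(3/2)^n$, and Della Fiore replaced $\sqrt2$ by $1$
\cite{DF}. He fixes a codeword $x$, the \emph{center}, and proves
\begin{equation}\label{eq:centered}
        \sum_{y\in C\setminus\{x\}}2^{-d(x,y)}\le 1,
        \qquad\text{where }d(x,y):=|\{i:x_i\perp y_i\}|.
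\end{equation}
He then combines this with the Welch bound for one positive kernel. His note
ends with the observation that a constant below $1$ would need more information
than these two estimates.

There is a standard place to look for such information. For each center $x$ and
each positive semidefinite kernel $F_x$ we have
$\sum_{y,z\in C}F_x(y,z)\ge0$, and one can optimize over all the kernels at
once. This is the three-point method of Schrijver \cite{Schrijver}, extended to
nonbinary codes in \cite{GST} and to the sphere in \cite{BV}. Allowing several
centers gives a hierarchy of stronger bounds \cite{GLV,dLMOV}. We determine the
asymptotic value of the first level for vector trifference, and we bound the
higher levels from below.

To define the hierarchy, let $X\subset(S^2)^n$ be finite. We use real
polynomials in variables $\xi_x$, $x\in X$, reduced by the rule
$\xi_x^2=\xi_x$. The variable $\xi_x$ stands for the indicator of $x\in C$.
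Write $\xi_T=\prod_{x\in T}\xi_x$. A \emph{condition on $j$ words} is a product
\[
        \pi=\xi_T\prod_{x\in R}(1-\xi_x),
        \qquad T\cap R=\varnothing,\quad |T|+|R|=j .
\]
A \emph{$k$-pseudocode} on $X$ is a linear functional $L$ on the polynomials of
degree at most $k+2$ such that $L(1)=1$ and
\begin{enumerate}
\item[(P1)] $L(\xi_T)=0$ if $T$ contains three distinct words that are not
separated;
\item[(P2)] $L(\pi)\ge0$ for every condition $\pi$ on at most $k+2$ words;
\item[(P3)] $L(\pi\ell^2)\ge0$ for every condition $\pi$ on at most $k$ words
and every affine polynomial $\ell$.
\end{enumerate}
The \emph{size} of $L$ is $L(\sum_x\xi_x)$. Let $\vartheta_k(n)$ be the
supremum of the sizes of $k$-pseudocodes, over all finite $X\subset(S^2)^n$.

Evaluation at a vector trifferent code is a pseudocode, so
$|C|\le\vartheta_{k+1}(n)\le\vartheta_k(n)$. A positive semidefinite kernel on
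$X$ is a sum of kernels of rank one. Hence (P3) contains every positive-kernel
inequality around at most $k$ centers, each of which may be required to lie
inside or outside the code. An upper bound derived from these inequalities,
together with (P1) and (P2), cannot be smaller than $\vartheta_k(n)$.

Our first result says that with one center the bound of \cite{DF} is optimal,
including its constant.

\begin{theorem}\label{thm:one}
As $n\to\infty$,
\[
        \vartheta_1(n)=(1+o(1))\left(\frac32\right)^n .
\]
\end{theorem}

The lower bound is the case $k=1$ of the following construction.

\begin{theorem}\label{thm:many}
There is $n_0$ such that for all $n\ge n_0$ and $1\le k\le 2n/5$ there is a
$k$-pseudocode on $X_n$ of size
\[
        \left(1-\frac1n\right)2^{-\lfloor k/2\rfloor}\left(\frac32\right)^n .
\]
\end{theorem}

Thus $\vartheta_k(n)$ has order $(3/2)^n$ for every fixed $k$. Within the
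hierarchy, saving a power of $n$ takes $\Omega(\log n)$ centers, and saving an
exponential factor takes $\Omega(n)$ centers. This remains true when only
ternary codes are considered.

An argument may also use the exact value of $|C|$, or Elias's observation that
a set without separated triples contains at most two codewords. With one
center, adding these constraints does not help. We say that a $1$-pseudocode
has \emph{exact size} $M$ if $L\bigl((\sum_x\xi_x-M)\,\varphi\bigr)=0$ for
every polynomial $\varphi$ of degree at most two.

\begin{theorem}\label{thm:exact}
Put $\eta:=15(11/12)^{n/2}$. For every integer $M$ with
$4\le M\le(1-2\eta)(3/2)^n$ there is a $1$-pseudocode $L$ on $X_n$ of exact
size $M$ such that
\begin{equation}\label{eq:elias}
        L\Bigl(\Bigl(2-\sum_{x\in B}\xi_x\Bigr)\ell^2\Bigr)\ge0
\end{equation}
for every affine $\ell$ and every $B\subset X_n$ with no separated triple.
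\end{theorem}

These theorems do not produce larger vector trifferent codes. We know of no
earlier lower bound for $\vartheta_k(n)$ beyond the one given by actual codes.
The closest earlier result of this kind concerns a different technique: Costa
and Dalai \cite{CostaDalai} found an obstruction to a direct use of the slice
rank method for trifference.

The construction rests on parity. For $x,y,z\in X_n$, let $r(x,y,z)$ be the
number of coordinates in which the three letters are distinct. We give weight
$\mu$ to each word, $\mu^2$ to each pair, and
\[
        \mu^3\bigl(1-(-1)^{r(x,y,z)}\bigr)
\]
to each triple. The last weight is nonnegative, and it vanishes when $r=0$.
Around a center, the signs $(-1)^r$ form a submatrix of a Hadamard matrix of
order $4^n$. This lets $\mu$ approach $2^{-n}$, so the total weight $3^n\mu$
of the words approaches $(3/2)^n$.

Two ideas are borrowed. The sign $(-1)^r$ and its expression by a symplectic
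form are from \cite{GDLD}, where cancellation among these signs is a key step
of the upper bound. We use them in the opposite direction. The weights that we
give to larger sets are modeled on those of Feige and Krauthgamer for random
graphs \cite{FK}, where each level also costs a factor $\sqrt2$.

\section{The centered inequality for pseudocodes}

We first check that the proof in \cite{DF} needs nothing beyond (P1)--(P3) with
$k=1$. The boxes and the kernel in this section are taken from that proof.

\begin{lemma}\label{lem:boxes}
Let $L$ be a $1$-pseudocode on a finite set $X\subset(S^2)^n$. For every
$x\in X$,
\[
        \sum_{y\ne x}2^{-d(x,y)}L(\xi_x\xi_y)\le L(\xi_x).
\]
\end{lemma}

\begin{proof}
Color each circle $S^2\cap x_i^\perp$ with $0$ and $1$, alternating on four
half-open quarter arcs, so that orthogonal vectors get different colors. For
$y\ne x$, let $B_y$ consist of those $b\in\{0,1\}^n$ for which $b_i$ is the
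color of $y_i$ whenever $y_i\perp x_i$. Then $B_y$ has density $2^{-d(x,y)}$,
and $B_y\cap B_z=\varnothing$ if $x,y,z$ are separated.

Fix $b$, and let $Z$ be the sum of the variables $\xi_y$ with $y\ne x$ and
$b\in B_y$. By (P1) we have $L(\xi_xZ^2)=L(\xi_xZ)$. Hence (P3) gives
\[
        L\bigl(\xi_x(1-Z)\bigr)=L\bigl(\xi_x(1-Z)^2\bigr)\ge0 .
\]
Now average over $b$.
\end{proof}

\begin{lemma}\label{lem:upper}
With $\delta:=e^{-n/32}$, we have
$\vartheta_1(n)\le\frac{1+\delta}{1-\delta}\,(3/2)^n$.
\end{lemma}

\begin{proof}
Let $L$ be a $1$-pseudocode of size $M>0$. For $S\subset[n]$ put
$x_S=\bigotimes_{i\in S}x_i$ and
\[
        W_S:=\sum_{x,y}\ip{x_S}{y_S}^2L(\xi_x\xi_y).
\]
All terms are nonnegative by (P2), and the diagonal gives $W_S\ge M$. The
kernel $\ip{x_S}{y_S}^2-3^{-|S|}$ is positive semidefinite, since it is the
Gram matrix of the matrices $x_Sx_S^{\mathsf T}-3^{-|S|}I$. Applying (P3) to
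this kernel and then to $\ell=\sum_x\xi_x-M$, we get
\[
        W_S\ge3^{-|S|}L\Bigl(\Bigl(\sum_x\xi_x\Bigr)^2\Bigr)\ge3^{-|S|}M^2 .
\]
On the other hand,
\[
        2^{-n}\sum_S\ip{x_S}{y_S}^2
        =\prod_{i=1}^n\frac{1+\ip{x_i}{y_i}^2}{2}\le2^{-d(x,y)},
\]
so $2^{-n}\sum_SW_S\le2M$ by \cref{lem:boxes}. Use $W_S\ge3^{-|S|}M^2$ for
$|S|\le3n/8$ and $W_S\ge M$ for the other sets. This yields
\[
        2\ge M\left(\frac23\right)^n
        \mathbb P\left[\operatorname{Bin}\left(n,\tfrac14\right)\le\tfrac{3n}8\right]
        +\mathbb P\left[\operatorname{Bin}\left(n,\tfrac12\right)>\tfrac{3n}8\right].
\]
Both probabilities are at least $1-\delta$ by Hoeffding's inequality, and the
claim follows.
\end{proof}

\section{A parity kernel}

As in \cite{GDLD}, identify $e_1,e_2,e_3$ with the nonzero vectors of $\F_2^2$,
so that $X_n\subset\F_2^{2n}$. Consider the nondegenerate alternating form
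\[
        [u,v]:=\sum_{i=1}^n\det(u_i,v_i)\in\F_2 .
\]
Three letters $a,b,c$ are distinct exactly when $a+b$ and $a+c$ are distinct
and nonzero, that is, when $\det(a+b,a+c)=1$. Therefore
\begin{equation}\label{eq:parity}
        r(x,y,z)\equiv[x+y,x+z]=[x,y]+[y,z]+[z,x]\pmod 2 .
\end{equation}

Call $T\subset X_n$ \emph{odd} if $r(x,y,z)$ is odd for all distinct
$x,y,z\in T$. Sets with at most two words are odd, subsets of odd sets are odd,
and odd sets are trifferent. By \eqref{eq:parity}, the four triples of a
four-element set have an even sum of values of $r$. Consequently, if $x\in T$
and all triples of $T$ through $x$ are odd, then $T$ is odd.

For an odd set $T$, let
\[
        N(T):=\{y\in X_n\setminus T: T\cup\{y\}\text{ is odd}\}.
\]
If $T\ne\varnothing$, fix $x\in T$ and define the symmetric matrix
\[
        H_T(y,z):=(-1)^{r(x,y,z)},\qquad y,z\in N(T).
\]
Its diagonal entries are $1$. By the preceding paragraph, for distinct
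$y,z\in N(T)$,
\begin{equation}\label{eq:extend}
        T\cup\{y,z\}\text{ is odd}
        \quad\Longleftrightarrow\quad H_T(y,z)=-1 .
\end{equation}
Let $H_\varnothing$ be the identity matrix on $N(\varnothing)=X_n$. Throughout,
the norm of a matrix is its operator norm.

\begin{lemma}\label{lem:norm}
If $T$ is odd and $|T|=j\ge1$, then
$\|H_T\|\le2^{\,n-\lfloor(j-1)/2\rfloor}$. Moreover, for every $x\in X_n$ the
matrix $A_x:=\bigl((-1)^{r(x,y,z)}\bigr)_{y,z\in X_n}$ has norm at most $2^n$.
\end{lemma}

\begin{proof}
If the form is nondegenerate on a subspace $V$, then the symmetric matrix
$\bigl((-1)^{[v,v']}\bigr)_{v,v'\in V}$ has square $|V|I$, by orthogonality of
characters. Its principal submatrices therefore have norm at most $|V|^{1/2}$.
With $V=\F_2^{2n}$, this and \eqref{eq:parity} prove the bound for $A_x$.

Let $x\in T$ be the word used to define $H_T$, and put
$s=\lfloor(j-1)/2\rfloor$. Choose distinct
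$x^{(1)},\dots,x^{(2s)}\in T\setminus\{x\}$ and set $u_a=x+x^{(a)}$. Since $T$
is odd, the Gram matrix $([u_a,u_b])$ is $J+I$, where $J$ is the all-ones
matrix. Its order is even, so $(J+I)^2=I$ over $\F_2$. Thus the $u_a$ span a
nondegenerate subspace $U$ of dimension $2s$, and
$\F_2^{2n}=U\oplus U^\perp$ with $U^\perp$ nondegenerate.

For $y\in N(T)$ we have $[x+y,u_a]=1$ for all $a$. These equations determine
the component of $x+y$ in $U$. Hence $x+y=u^*+v_y$, where $u^*\in U$ does not
depend on $y$ and the vectors $v_y\in U^\perp$ are distinct. It follows that
$H_T(y,z)=(-1)^{[v_y,v_z]}$, and so
$\|H_T\|\le|U^\perp|^{1/2}=2^{n-s}$.
\end{proof}

\section{A pseudocode for many centers}

Fix $1\le k\le2n/5$ and put
\[
        \mu:=\left(1-\frac1n\right)2^{-n-\lfloor k/2\rfloor},
        \qquad \nu_0:=\mu,
        \qquad \nu_j:=2^{j-1}\mu\quad(j\ge1).
\]
For $T\subset X_n$ with $|T|\le k+2$, define
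\begin{equation}\label{eq:moments}
        L(\xi_T):=
        \begin{cases}
        \nu_0\nu_1\cdots\nu_{|T|-1} & \text{if $T$ is odd},\\
        0 & \text{otherwise}.
        \end{cases}
\end{equation}
Then $L(1)=1$, (P1) holds, and $L(\sum_x\xi_x)=3^n\mu$ is the size stated in
\cref{thm:many}. It remains to prove (P2) and (P3).

Let $\ell=t+\sum_yf_y\xi_y$ be affine. For $|T|\le k$, put
$Q_T:=L(\xi_T\ell^2)$. This is zero unless $T$ is odd. If $T$ is odd, let $f_T$
be the restriction of $f$ to $N(T)$, and let
$\bar\ell_T:=L(\xi_T\ell)/L(\xi_T)$. We begin with centers that lie inside the
code.

\begin{lemma}\label{lem:inside}
If $T$ is odd and $|T|=j\le k$, then
\[
        \bar\ell_T^{\,2}+\frac{\nu_j}{n}\|f_T\|^2
        \le\frac{Q_T}{L(\xi_T)}
        \le\bar\ell_T^{\,2}+2\nu_j\|f_T\|^2 .
\]
\end{lemma}

\begin{proof}
For distinct $y,z\in N(T)$ we have
\begin{equation}\label{eq:conditional}
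        \frac{L(\xi_T\xi_y)}{L(\xi_T)}=\nu_j,
        \qquad
        \frac{L(\xi_T\xi_y\xi_z)}{L(\xi_T)}=\nu_j^2\bigl(1-H_T(y,z)\bigr).
\end{equation}
For $j\ge1$ this follows from \eqref{eq:extend} and $\nu_{j+1}=2\nu_j$. For
$j=0$ it follows from $\nu_1=\nu_0$.

In computing $Q_T$ and $\bar\ell_T$ we may replace $\xi_y$ in $\ell$ by $1$ if
$y\in T$, and by $0$ if $y\notin T\cup N(T)$. Expanding the square, and using
\eqref{eq:conditional} and $H_T(y,y)=1$, we obtain
\[
        \frac{Q_T}{L(\xi_T)}
        =\bar\ell_T^{\,2}+\nu_j\|f_T\|^2-\nu_j^2\ip{f_T}{H_Tf_T}.
\]
For $j\ge1$, \cref{lem:norm} gives
$\nu_j\|H_T\|\le2^{n+\lfloor j/2\rfloor}\mu\le1-1/n$. For $j=0$ we have
$\nu_0\|H_\varnothing\|=\mu\le1-1/n$. Both inequalities follow.
\end{proof}

The next lemma will take care of centers that lie outside the code.

\begin{lemma}\label{lem:outside}
There is an absolute constant $n_0$ such that the following holds for
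$n\ge n_0$ and $x\notin T$. If $|T|\le k+1$, then
$L(\xi_{T\cup\{x\}})\le L(\xi_T)/n$. If $|T|\le k-1$ and $f_x=0$, then
$Q_{T\cup\{x\}}\le Q_T/n$.
\end{lemma}

\begin{proof}
The right-hand sides are nonnegative, so we may assume that $T':=T\cup\{x\}$ is
odd. Put $\nu=\nu_{|T|}$. Then $\nu\le2^k\mu\le2^{1-4n/5}$. Since $3^5<2^8$, we
can choose $n_0$ so that
\[
        2\cdot3^n\nu^2+4\nu\le n^{-2}\qquad(n\ge n_0).
\]
The first claim follows from $L(\xi_{T'})=\nu L(\xi_T)$.

For the second claim, \eqref{eq:conditional} and $f_x=0$ give
\[
        \bar\ell_{T'}=\bar\ell_T-\nu\sum_{y\in N(T)}H_T(x,y)f_y .
\]
By Cauchy--Schwarz,
$\bar\ell_{T'}^{\,2}\le2\bar\ell_T^{\,2}+2\cdot3^n\nu^2\|f_T\|^2$. Also
$N(T')\subset N(T)$ and $\nu_{|T'|}\le2\nu$. The upper bound of
\cref{lem:inside} for $T'$ now yields
\[
        \frac{Q_{T'}}{L(\xi_T)}
        \le2\nu\,\bar\ell_T^{\,2}
        +\bigl(2\cdot3^n\nu^2+4\nu\bigr)\nu\|f_T\|^2
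        \le\frac1n\Bigl(\bar\ell_T^{\,2}+\frac\nu n\|f_T\|^2\Bigr).
\]
The lower bound of \cref{lem:inside} for $T$ finishes the proof.
\end{proof}

\begin{proof}[Proof of \cref{thm:one,thm:many}]
We may assume $n_0\ge4$, so that $k+2\le n$. Let
$\pi=\xi_T\prod_{x\in R}(1-\xi_x)$ be a condition on at most $k$ words. Since
$\pi\xi_x=0$ for $x\in R$, we may assume that $f$ vanishes on $R$. Then
\[
        L(\pi\ell^2)=\sum_{i=0}^{|R|}(-1)^ia_i,
        \qquad
        a_i:=\sum_{R'\subset R,\ |R'|=i}Q_{T\cup R'} .
\]
Each $a_i$ is nonnegative by \cref{lem:inside}. For $i<|R|$,
\cref{lem:outside} gives
\[
        (i+1)a_{i+1}
        =\sum_{|R'|=i}\ \sum_{x\in R\setminus R'}Q_{T\cup R'\cup\{x\}}
        \le\frac{|R|}{n}\,a_i\le a_i .
\]
So the $a_i$ are nonincreasing, and their alternating sum is nonnegative. This
proves (P3). The same argument with $L(\xi_{T\cup R'})$ in place of
$Q_{T\cup R'}$ applies to conditions on at most $k+2$ words, and proves (P2).

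This establishes \cref{thm:many}. Its case $k=1$ and \cref{lem:upper} together
give \cref{thm:one}.
\end{proof}

\section{Prescribing the size}

To obtain an exact size, we specify the law of a third word given two others.
For a function $p$ on $X^3$, write $p_x$ for the matrix $(p(x,y,z))_{y,z\in X}$.

\begin{lemma}\label{lem:kernel}
Let $X$ be a set of $N$ words, and let $M$ be an integer with
$4\le M\le\sqrt N$. Let $p\colon X^3\to[0,\infty)$ be symmetric and supported
on separated triples. Suppose that $\sum_zp(x,y,z)=1$ whenever $x\ne y$, and
that
\begin{equation}\label{eq:spectral}
        (M-2)\ip{f}{p_xf}\ge-\|f\|^2
        \qquad\text{for all $x$ and all $f$ with }\sum_yf_y=0 .
\end{equation}
Put $m_1:=M/N$ and $m_2:=m_1(M-1)/(N-1)$. Then the formulas
\[
        L(1)=1,\quad L(\xi_x)=m_1,\quad L(\xi_x\xi_y)=m_2,\quad
        L(\xi_x\xi_y\xi_z)=m_2(M-2)p(x,y,z),
\]
for distinct $x,y,z$, define a $1$-pseudocode of exact size $M$.
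\end{lemma}

\begin{proof}
Property (P1) is clear. The size is exact because $Nm_1=M$,
$m_1+(N-1)m_2=Mm_1$ and $2m_2+(M-2)m_2=Mm_2$. From $M^2\le N$ we get
$m_1\le1/4$ and $Mm_2\le m_1$.

Fix $x$ and an affine $\ell$. Adding a multiple of $\sum_y\xi_y-M$ to $\ell$
does not change $L(\ell'\ell^2)$ for any affine $\ell'$. So we may assume
$\ell=t+t'\xi_x+v$, where $v=\sum_yf_y\xi_y$ with $f_x=0$ and $\sum_yf_y=0$.
Then
\begin{equation}\label{eq:v}
\begin{gathered}
        L(v)=L(\xi_xv)=0,\qquad L(v^2)=(m_1-m_2)\|f\|^2,\\
        L(\xi_xv^2)=m_2\bigl(\|f\|^2+(M-2)\ip f{p_xf}\bigr).
\end{gathered}
\end{equation}
By \eqref{eq:spectral},
$L(\xi_x\ell^2)=m_1(t+t')^2+L(\xi_xv^2)\ge0$. The matrix $p_x$ is symmetric
and nonnegative with row sums at most $1$, so $\|p_x\|\le1$. Hence
\[
        L\bigl((1-\xi_x)\ell^2\bigr)\ge(1-m_1)t^2+(m_1-Mm_2)\|f\|^2\ge0 .
\]
Adding the two inequalities gives $L(\ell^2)\ge0$, and (P3) is proved.

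Finally, put $m_3=L(\xi_x\xi_y\xi_z)\ge0$ for distinct $x,y,z$. The conditions
on these three words have the values
\[
        m_3,\qquad m_2-m_3,\qquad m_1-2m_2+m_3,\qquad 1-3m_1+3m_2-m_3 .
\]
The second equals $\frac12L(\xi_x(\xi_y-\xi_z)^2)\ge0$. The last two are then
nonnegative because $2m_2\le m_1\le1/4$. A condition on fewer words is a sum of
conditions on three words, so (P2) holds.
\end{proof}

The parity weights do not quite have constant marginals: for $x\ne y$ in $X_n$,
\begin{equation}\label{eq:marginal}
        \sum_{z\in X_n}\bigl(1-(-1)^{r(x,y,z)}\bigr)
        =3^n\bigl(1-3^{-d(x,y)}\bigr).
\end{equation}
We repair this by a perturbation of small norm. Recall that
$\eta=15(11/12)^{n/2}$.

\begin{lemma}\label{lem:repair}
There is a symmetric $p\colon X_n^3\to[0,\infty)$, supported on separated
triples and satisfying $\sum_zp(x,y,z)=1$ for $x\ne y$, such that
\[
        p_x=\frac{J-A_x+E_x}{D},
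        \qquad \|E_x\|\le\eta\,2^n,
\]
where $D\ge3^n$ does not depend on $x$.
\end{lemma}

\begin{proof}
Put $b(x,y)=1/(3^{d(x,y)}-1)$ for $x\ne y$ and $b(x,x)=0$, so that
$b(x,y)\le\frac32\,3^{-d(x,y)}$. Define
\[
        w(x,y,z):=\bigl(1-(-1)^{r(x,y,z)}\bigr)
        \bigl(1+b(x,y)+b(x,z)+b(y,z)\bigr).
\]
By \eqref{eq:marginal}, for $x\ne y$ we have
$\sum_zw(x,y,z)=3^n+\varepsilon(d(x,y))$. Here $\varepsilon$ is the
contribution of $b(x,z)+b(y,z)$, which by symmetry depends only on $d(x,y)$.
Since $\sum_z3^{-d(x,z)}=(5/3)^n$, it lies between $0$ and
$\Delta:=6(5/3)^n$.

Call three distinct words a \emph{line} if in each coordinate their letters are
all equal or all distinct. Two distinct words lie on exactly one line. A line
is separated, and its three pairs have the same distance $d$. Add
$\Delta-\varepsilon(d)$ to the value of $w$ on each line, and divide the result
by $D:=3^n+\Delta$. This gives a function $p$ with the required support and
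marginals.

The matrix $E_x=Dp_x-J+A_x$ satisfies
\[
        0\le E_x(y,z)\le3\bigl(3^{-d(x,y)}+3^{-d(x,z)}+3^{-d(y,z)}\bigr)
        +\Delta\cdot\mathbf 1[\{x,y,z\}\text{ is a line}].
\]
As matrices in $(y,z)$, the first two terms in the parentheses have rank one
and norm $(11/9)^{n/2}3^{n/2}=(11/3)^{n/2}$. The third has norm $(5/3)^n$, and
the indicator has norm $1$. Therefore
\[
        \|E_x\|\le6(11/3)^{n/2}+9(5/3)^n\le15(11/3)^{n/2}=\eta\,2^n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{thm:exact}]
Take $p$ from \cref{lem:repair}, and put $c:=M(2/3)^n\le1-2\eta$. If
$\sum_yf_y=0$, then $Jf=0$, and \cref{lem:norm} gives
\[
        (M-2)\ip f{p_xf}\ge-c(1+\eta)\|f\|^2\ge-\|f\|^2 .
\]
Also $M^2\le3^n$. Thus \cref{lem:kernel} provides a $1$-pseudocode $L$ of exact
size $M$, with $2^nm_1=c$ and $m_2\le m_1^2$.

We prove \eqref{eq:elias}. A set with no separated triple omits a letter in
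each coordinate. By (P3), enlarging $B$ can only decrease the left-hand side of
\eqref{eq:elias}. So we may assume that $B$ consists of all $2^n$ words
avoiding one forbidden letter in each coordinate. Put
$\sigma=\sum_{x\in B}\xi_x$ and $P=\sum_{x\in B}p_x$. Since the size is exact,
we may write
\[
        \ell=t+u+v,\qquad u=\sum_{y\in B}g_y\xi_y,\qquad
        v=\sum_{z\notin B}f_z\xi_z,\qquad\sum_zf_z=0 .
\]
Extend $g$ and $f$ by zero to $X_n$.

On the variables indexed by $B$, the functional $L$ vanishes on cubic
monomials. It is therefore the expectation for a random subset of $B$ with at
most two elements. Each pair has probability $m_2$, each singleton has
probability $m_1-(2^n-1)m_2\ge(1-c)m_1$, and the empty set has probability
$1-c+\binom{2^n}2m_2\ge1-c$. Using $g_y^2\le2(t+g_y)^2+2t^2$, we obtain
\[
        L\bigl((2-\sigma)(t+u)^2\bigr)
        \ge(1-c)\Bigl(2t^2+m_1\sum_{y\in B}(t+g_y)^2\Bigr)
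        \ge\frac{1-c}2\,m_1\|g\|^2\ge\eta m_1\|g\|^2 .
\]
Next, \eqref{eq:v} holds for every $x\in B$, and so
\begin{align*}
        L\bigl((2-\sigma)(t+u)v\bigr)&=-m_2(M-2)\ip g{Pf},\\
        L\bigl((2-\sigma)v^2\bigr)
        &=(2m_1-2m_2-2^nm_2)\|f\|^2-m_2(M-2)\ip f{Pf}.
\end{align*}
The coefficient of $\|f\|^2$ is at least $m_1(2-2m_1-c)\ge2\eta m_1$. Hence
\begin{equation}\label{eq:box}
        L\bigl((2-\sigma)\ell^2\bigr)
        \ge\eta m_1\bigl(\|g\|^2+2\|f\|^2\bigr)-m_2(M-2)\ip{2g+f}{Pf}.
\end{equation}

Write $P=2^nD^{-1}(J-A+E)$, where $A$ and $E$ are the averages of $A_x$ and
$E_x$ over $x\in B$. The entry $A(y,z)$ is a product over the coordinates. The
$i$-th factor is $0$ if exactly one of $y_i,z_i$ is the forbidden letter, and
$1$ otherwise. Thus $A$ is the matrix of an equivalence relation in which $B$
is a class. It follows that $\ip g{Af}=0$ and $\ip f{Af}\ge0$. Since $Jf=0$
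and $\|E\|\le\eta2^n$,
\[
        m_2(M-2)\ip{2g+f}{Pf}
        \le\eta\,4^nm_1^3\bigl(2\|g\|\|f\|+\|f\|^2\bigr)
        \le\eta c^2m_1\bigl(\|g\|^2+2\|f\|^2\bigr).
\]
As $c\le1$, the right-hand side of \eqref{eq:box} is nonnegative.
\end{proof}

Separation and pseudocodes are defined in the same way on the sphere
$S^{q-1}\subset\mathbb R^q$, and \cref{lem:kernel} does not depend on the
dimension. For $q\ge4$ no repair of the marginals is needed.

\begin{proposition}\label{prop:higher}
Let $q\ge4$. For every integer $M$ with $4\le M\le q^{n/2}$ there is a
$1$-pseudocode of exact size $M$ on $\{e_1,\dots,e_q\}^n$.
\end{proposition}

\begin{proof}
Put $\theta=-2/(q-2)\in[-1,0)$ and
$p(x,y,z)=q^{-n}\bigl(1-\theta^{r(x,y,z)}\bigr)\ge0$. If $x\ne y$, then
$\sum_z\theta^{r(x,y,z)}$ has the factor $2+(q-2)\theta=0$. So the marginals of
$p$ equal $1$.

The matrix $(\theta^{r(x,y,z)})_{y,z}$ is a tensor product of $n$ matrices of
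order $q$. The $i$-th factor acts as multiplication by
$1-\theta\le2\le\sqrt q$ on the vectors that have sum zero and vanish at the
letter $x_i$. On the orthogonal complement it acts as
\[
        \begin{pmatrix}1&\sqrt{q-1}\\ \sqrt{q-1}&-1\end{pmatrix},
\]
with eigenvalues $\pm\sqrt q$. Hence $\ip f{p_xf}\ge-q^{-n/2}\|f\|^2$ whenever
$\sum_yf_y=0$, and \cref{lem:kernel} applies.
\end{proof}

A $q$-ary code in which all triples are separated has at most
$q^{\lceil n/2\rceil}+q^{\lfloor n/2\rfloor}$ words \cite{ShangguanGe}. By
\cref{prop:higher}, the three-point relaxation cannot lower the base $\sqrt q$
of this bound for any $q\ge4$.

\section{On the leading constant}

The two bounds in \cref{thm:one} meet for a simple reason. The matrix $A_x$ is
the $n$-th tensor power of
\[
        \begin{pmatrix}1&1&1\\1&1&-1\\1&-1&1\end{pmatrix},
\]
with the letter of the center listed first. The vector $(1,\frac12,\frac12)$ is
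an eigenvector for the eigenvalue $2$. So the weight $2^{-d(x,y)}$ in
\eqref{eq:centered} is a top eigenvector of the parity kernel, and the packing
inequality is asymptotically tight at every center of our $1$-pseudocode.

The example also locates a step of \cite{GDLD} that lies beyond the three-point
method. Lemma~2 of that paper shows that every ternary trifferent code satisfies
\[
        \Bigl|\sum_{\substack{x,y,z\in C\\ \text{distinct}}}
        2^{-d(y,z)}(-1)^{r(x,y,z)}\Bigr|\le10\lambda^n
\]
with a constant $\lambda<9/4$. For the functional \eqref{eq:moments} with
$k=1$, identity \eqref{eq:marginal} shows that the corresponding sum equals
\[
        -\mu^3\,9^n\bigl(2^n-(4/3)^n\bigr)=-(1-o(1))\left(\frac94\right)^n .
\]
Hence that lemma does not follow from (P1)--(P3) with one center. Its proof
uses a fourth moment, that is, squares of quadratic polynomials in the $\xi_x$.
Our results place no restriction on arguments that use such squares.

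We do not know whether the factor $2^{-\lfloor k/2\rfloor}$ in \cref{thm:many}
is optimal. In particular, we do not know whether two centers suffice to bring
the leading constant below $1$.

\end{document}
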